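# Active Automata Learning from Language Models without Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic deterministic finite automata (PDFA) are known to be learnable from a language model when distributions are compared by an equivalence and the induced congruence has finite index. This paper removes both hypotheses. Suppose a language model is similar on every string, under any reflexive and symmetric relation, to a PDFA with $n$ states and $r$ distinct outputs. We learn in polynomial time a PDFA with at most $n$ states that is within $4r-2$ similarity steps of the model. A loss linear in $r$ is necessary: for the variation distance and fixed $r$, the threshold for polynomial learnability is exactly the factor $r$. We also characterize polynomial learnability for all similarities with finitely many balls. The lower bounds are unconditional for equivalence queries, and they hold for probably approximately correct (PAC) learning under a standard cryptographic assumption.

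**Keywords:** Active learning. Language models. PDFA. Tolerance relations. Lower bounds.

## 1. Introduction

An automaton extracted from a neural language model can be analyzed with tools that do not apply to the network. However, even a network that has learned a finite-state behavior reproduces its probabilities only approximately. An extraction algorithm should therefore work whenever its target is close to a small automaton.

Weiss et al. (2019) compare distributions up to a tolerance, and guarantee consistency with the observations made so far. Mayr et al. (2023) use an arbitrary equivalence $\mathcal S$ instead. Their main result (Prop. 3.5 and Cor. 3.1 of that paper) is that an irreducible, PAC-equivalent PDFA can be learned whenever the congruence induced by $\mathcal S$ has finite index. Carrasco et al. (2024) show that, without transitivity, a model can be recognized by a PDFA and still fail to be regular. The quotient on which the termination proof rests is then unavailable.

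This paper extends the theorem of Mayr et al. (2023) to all similarities and all recognizable models, and determines the cost of doing so. There are three contributions.

1. It gives a polynomial algorithm whose output has no more states than any PDFA recognizing the target. The error grows by a factor of at most $\min\{4r-2,\,2h+2\}$, where $r$ is the number of outputs of that PDFA and $h$ is its memory. For equivalences nothing is lost, and the earlier theorem is recovered. For the variation distance, a guarantee follows for every language model (Sec. 3).
2. It proves matching lower bounds. For the variation distance, the best factor achievable in polynomial time is $\Theta(\min\{r,\,1+h/\log n\})$ as long as this is at most $n^{1/2-\zeta}$, for any fixed $\zeta>0$. For fixed $r$ the threshold is exactly $r$ (Sec. 4.3).
3. It gives a necessary and sufficient condition for polynomial learnability that covers all similarities with finitely many balls (Sec. 4.3). The condition and the threshold carry over to PAC learning if there are pseudorandom functions in $\mathrm{NC}^1$ (Sec. 4.4).

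Earlier work and the origin of the techniques are discussed in Sec. 5.

## 2. Language models

Let $\Sigma$ be an alphabet of $k\ge2$ symbols, two of which are called $0$ and $1$. Let $\lambda$ be the empty string and $\Delta$ the set of probability distributions over $\Sigma\cup\{\mathsf{end}\}$. A *language model* is any function $\mathcal L:\Sigma^*\to\Delta$. Logarithms are binary unless stated otherwise.

### 2.1. Similarity between distributions

A *similarity* is a reflexive and symmetric relation $\mathcal S$ on $\Delta$, written $\rho\approx_{\mathcal S}\rho'$. The *$\mathcal S$-ball* with center $c$ is $\{\rho\mid\rho\approx_{\mathcal S}c\}$. We write $\mathcal S^j$ for the $j$-fold composition of $\mathcal S$, so $\mathcal S^j\subseteq\mathcal S^{j+1}$. Two distributions are *compatible* if they are related by $\mathcal S^2$, that is, if some ball contains both.

If $\mathcal S$ is an equivalence, then $\mathcal S^j=\mathcal S$ for all $j\geq1$. The main non-transitive example is the *variation tolerance* $\mathcal V_t$, $t>0$, which relates $\rho$ and $\rho'$ when $\|\rho-\rho'\|_\infty\le t$. It satisfies $\mathcal V_t^j=\mathcal V_{jt}$.

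For $x\in[0,1/2]$, let $\nu(x)$ give probability $x$ to $0$, probability $1/2-x$ to $1$, and probability $1/2$ to $\mathsf{end}$. Then $\|\nu(x)-\nu(x')\|_\infty=|x-x'|$.

### 2.2. Probabilistic deterministic finite automata

A PDFA $B=(Q,q_{\rm in},\pi,\tau)$ consists of a finite state set, an initial state, an output map $\pi:Q\to\Delta$ and a transition map $\tau:Q\times\Sigma\to Q$. Let $\tau^*$ extend $\tau$ to strings and let $\pi^*(q,u)\triangleq\pi(\tau^*(q,u))$. The argument $q$ is omitted when it is $q_{\rm in}$, and $B(u)\triangleq\pi^*(u)$. We say that $B$ *$\mathcal S$-recognizes* $\mathcal L$ if $B(u)\approx_{\mathcal S}\mathcal L(u)$ for all $u$.

The *memory* $h_B(u)$ is the length of the shortest suffix $w$ of $u$ such that $\pi^*(q,w)$ does not depend on $q$. It is $|u|$ if there is no such suffix. We say that $B$ has *type* $(n,r,h)$ if $|Q|\le n$, $|\pi(Q)|\le r$, and $h_B(u)\le h$ for all $u$. Every $n$-state PDFA has type $(n,n,\infty)$.

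For an equivalence $\mathcal S$, let $u\equiv_{\mathcal S}v$ mean that $\mathcal L(uw)\approx_{\mathcal S}\mathcal L(vw)$ for all $w$. The model is *$\mathcal S$-regular* if this congruence has finitely many classes. In that case it is $\mathcal S$-recognized by a PDFA whose states are the classes. Regularity can be destroyed by an arbitrarily small perturbation.

**Example 1** Let $0<t\le1/4$. Set $\mathcal L(u)=\nu(1/4+t)$ on palindromes and $\mathcal L(u)=\nu(1/4-t)$ elsewhere. This model is not regular for any equivalence that separates its two values, such as a quantization with a cell boundary at $1/4$. Yet the one-state PDFA with output $\nu(1/4)$ $\mathcal V_t$-recognizes it.

Two facts will replace the quotient construction. Call strings $u$ and $v$ *apart* if $\mathcal L(uw)$ and $\mathcal L(vw)$ are incompatible for some $w$.

**Proposition 2.1** *If $B$ $\mathcal S$-recognizes $\mathcal L$, then strings that are apart reach different states of $B$.*

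**Proof** If $u$ and $v$ reach the same state, then $\mathcal L(uw)\approx_{\mathcal S}B(uw)=B(vw)\approx_{\mathcal S}\mathcal L(vw)$ for every $w$. □

**Proposition 2.2** *Let $B$ $\mathcal S$-recognize $\mathcal L$ with at most $r$ outputs. Let $z_0,\dots,z_m$ be strings such that $\mathcal L(z_{i-1})$ and $\mathcal L(z_i)$ are compatible for $1\le i\le m$. Then $\mathcal L(z_0)$ and $\mathcal L(z_m)$ are related by $\mathcal S^{4r-2}$.*

**Proof** Join indices $i\neq j$ when $\mathcal L(z_i)$ and $\mathcal L(z_j)$ are compatible. This graph is connected. Indices with the same value of $B(z_i)$ form a clique, so $r$ cliques cover the graph. A shortest path from $0$ to $m$ contains at most two vertices of each clique. Hence it has at most $2r-1$ edges, and each edge is a step of $\mathcal S^2$. □

## 3. Learning language models

The learner has membership queries $\mathbf{MQ}(u)\triangleq\mathcal L(u)$. In the *exact* setting it also has equivalence queries for a goal similarity $\mathcal T$. The query $\mathbf{EQ}(A,\mathcal T)$ returns a string $\gamma$ with $A(\gamma)\not\approx_{\mathcal T}\mathcal L(\gamma)$, or $\bot$ if there is none. In the *PAC* setting the learner instead draws strings from an arbitrary distribution $\mathcal D$, and is given $\varepsilon,\delta\in(0,1)$. Tests on distributions are counted at unit cost.

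### 3.1. Table-based PDFA learning

The algorithm uses $\mathcal S$ only to test compatibility. It keeps a set $Acc$ of access strings and a set $Dis$ of suffixes, both initially $\{\lambda\}$. We say that $u$ *matches* $v$ if $\mathcal L(uw)$ and $\mathcal L(vw)$ are compatible for all $w\in Dis$. Matching need not be transitive.

The procedure *build* looks for $\alpha\in Acc$ and $\sigma\in\Sigma$ such that $\alpha\sigma$ matches no element of $Acc$, and adds $\alpha\sigma$ to $Acc$. It repeats this until no such pair is left. It then returns the PDFA $A$ with states $Acc$, initial state $\lambda$ and outputs $\pi(\alpha)\triangleq\mathcal L(\alpha)$. The successor $\tau(\alpha,\sigma)$ is the oldest element of $Acc$ that matches $\alpha\sigma$.

For $u=u_1\cdots u_m$, let $\alpha_i$ be the state of $A$ after $u_1\cdots u_i$, and define the *hybrids*
$$z_i\triangleq\alpha_i\,u_{i+1}\cdots u_m,\qquad 0\le i\le m .$$
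Thus $\mathcal L(z_0)=\mathcal L(u)$ and $\mathcal L(z_m)=A(u)$. An index $i\geq1$ is a *break* if $\mathcal L(z_{i-1})$ and $\mathcal L(z_i)$ are incompatible. A string without breaks is *smooth*. Smoothness is decided by $m+1$ membership queries.

**Proposition 3.1 (Correctness)** *Let $B$ $\mathcal S$-recognize $\mathcal L$ with at most $r$ outputs. If $u$ is smooth, then $A(u)$ and $\mathcal L(u)$ are related by $\mathcal S^{C(u)}$, where*
$$C(u)\triangleq\min\{4r-2,\ 2h_B(u)+2\}.$$

**Proof** The first bound is Prop. 2.2. For the second, let $h=h_B(u)$. If $h=m$, then $z_{m-h}=z_0$. Otherwise $z_0$ and $z_{m-h}$ share a suffix that determines the output of $B$. In both cases $B(z_0)=B(z_{m-h})$, so $\mathcal L(z_0)$ and $\mathcal L(z_{m-h})$ are compatible. Another $h$ compatibility steps lead to $\mathcal L(z_m)$. □

Given a string $u$ with a break $i$, the procedure *update* adds $u_{i+1}\cdots u_m$ to $Dis$. Such strings are supplied by *test*, which depends on the setting.

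- In the exact setting, *test*$(A)$ is $\mathbf{EQ}(A,\mathcal T)$.
- In the PAC setting, its $i$-th call draws $\lceil\varepsilon^{-1}\ln(i(i+1)/\delta)\rceil$ strings from $\mathcal D$. It returns one that is not smooth, or $\bot$ if all are smooth.

**Algorithm 1** Learning modulo a similarity.

```
Parameter: similarity S
Output   : PDFA A
Acc ← {λ};  Dis ← {λ}
repeat
    A ← build(Acc, Dis);  γ ← test(A)
    if γ ≠ ⊥ then Dis ← update(Dis, A, γ)
until γ = ⊥
return A
```

**Proposition 3.2 (Strict progress)** *The following hold for every $\mathcal L$.*

1. *The elements of $Acc$ are pairwise apart.*
2. *While $|Acc|\le n$, at most $kn^2$ updates occur.*
3. *If $\mathcal S$ is an equivalence, then build enlarges $Acc$ after every update.*

**Proof** (1) A string enters $Acc$ only if it matches no earlier element. It never matches one later, because $Dis$ only grows.

(2) Consider an update at a break $i$, with new suffix $w$. Before the update, $\alpha_{i-1}u_i$ matches $\alpha_i$ by the definition of $\tau$. Afterwards it does not, since $\alpha_{i-1}u_iw=z_{i-1}$ and $\alpha_iw=z_i$. The transition $(\alpha_{i-1},u_i,\alpha_i)$ therefore appears in no later hypothesis. There are at most $kn^2$ such triples.

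(3) Matching is now transitive, so $\alpha_i$ was the only element of $Acc$ that matched $\alpha_{i-1}u_i$. After the update there is none. □

**Theorem 3.1** *Let $\mathcal S$ be any similarity, and let $\mathcal L$ be $\mathcal S$-recognized by a PDFA $B$ of type $(n,r,h)$. In the exact setting, assume $\mathcal T\supseteq\mathcal S^{C}$ for $C=\min\{4r-2,2h+2\}$. Then Algorithm 1, which is not given $n$, $r$ or $h$, stops after at most $kn^2+1$ tests and returns a PDFA $A$ with at most $n$ states. Moreover:*

1. *In the exact setting, $A$ $\mathcal T$-recognizes $\mathcal L$.*
2. *In the PAC setting, with probability at least $1-\delta$,*
$$\Pr_{u\sim\mathcal D}\big[A(u)\approx_{\mathcal S^{C(u)}}\mathcal L(u)\big]\ge1-\varepsilon .$$

*The running time is polynomial in $k$, $n$ and the length $m$ of the longest string received, and in $1/\varepsilon$ and $\log(1/\delta)$ in the PAC setting.*

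**Proof** By Prop. 3.2(1) and Prop. 2.1, $|Acc|\le n$ throughout, so *build* terminates. Every string returned by *test* has a break. In the exact setting this follows from Prop. 3.1 and $\mathcal T\supseteq\mathcal S^C$. Prop. 3.2(2) now bounds the number of tests, and (1) is the stopping condition.

For (2), condition on the run before the $i$-th test. If the non-smooth strings have mass above $\varepsilon$, that test is passed with probability at most $\delta/(i(i+1))$. These bounds sum to at most $\delta$, and Prop. 3.1 gives the claim.

The table has at most $kn+1$ rows, of length at most $n$, and at most $kn^2+1$ columns, of length at most $m$. Each string received costs at most $m+1$ further queries. This gives the time bound. □

If $\mathcal S$ is an equivalence and $\equiv_{\mathcal S}$ has $n$ classes, then $\mathcal S^C=\mathcal S$, and Prop. 3.2(3) limits the run to $n$ tests. Merging equivalent states of the output makes it irreducible. The theorem of Mayr et al. (2023) is thus the transitive case of Theorem 3.1.

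### 3.2. Addressing arbitrary language models

For the variation tolerance, no assumption on the target is needed. Let $t_n(\mathcal L)$ be the infimum of the values $t$ for which a PDFA with at most $n$ states $\mathcal V_t$-recognizes $\mathcal L$.

**Corollary 3.1** *For every language model $\mathcal L$, given $n$ and $\eta\in(0,1)$, one can compute in the PAC setting a PDFA $A$ with at most $n$ states such that, with probability at least $1-\delta$,*
$$\Pr_{u\sim\mathcal D}\Big[\|A(u)-\mathcal L(u)\|_\infty\le\min\{4n-2,\,2|u|+2\}\,\big(t_n(\mathcal L)+\eta\big)\Big]\ge1-\varepsilon .$$
*The time is polynomial in $\log(1/\eta)$ and the parameters of Theorem 3.1.*

**Proof** A *run at $t$* executes Algorithm 1 with $\mathcal V_t$ and aborts when $|Acc|=n+1$. By Prop. 3.2(2) it takes polynomial time. By Prop. 2.1, an abort implies $t\le t_n(\mathcal L)$.

Start from $[t_-,t_+]=[0,1]$. At $t=1$ every string is smooth for the one-state hypothesis. Perform a run at the midpoint, and move $t_-$ there if the run aborts and $t_+$ otherwise. After $\lfloor\log(1/\eta)\rfloor+1$ runs we have $t_+<t'\triangleq t_n(\mathcal L)+\eta$. Divide $\delta$ equally among these runs, and return the hypothesis obtained at $t_+$.

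With probability at least $1-\delta$, the strings that are smooth for $\mathcal V_{t_+}$ have mass at least $1-\varepsilon$. They are also smooth for $\mathcal V_{t'}$. Some PDFA with at most $n$ states $\mathcal V_{t'}$-recognizes $\mathcal L$. The proof of Prop. 3.1 does not depend on how the transitions of $A$ were chosen, so it applies with $\mathcal V_{t'}$. □

### 3.3. Reducing the error

From now on $\Sigma$ is fixed and learners are given $n$. A *polynomial learner* for $(\mathcal S,\mathcal T)$ works in the exact setting on targets that are $\mathcal S$-recognized by a PDFA of a specified type. It may be randomized, and for every teacher it must output a $\mathcal T$-recognizing PDFA with probability at least $1/2$. At every moment, its elapsed time is polynomial in $n$ and the longest counterexample so far. By adding a clock, we may assume that this bound holds whatever answers it receives.

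We say that $(\mathcal S,\mathcal T)$ is *learnable with $r$ outputs*, where $1\le r\le\infty$, if it has a polynomial learner for the types $(n,r,\infty)$. The next two refinements of Theorem 3.1 will match the lower bounds.

**Proposition 3.3** *Let $n\geq2$ and $j=\lceil\log_kn\rceil$. For type $(n,r,h)$ there is a polynomial learner for $(\mathcal S,\mathcal S^C)$ with $C=\min\{4r-2,\ 2\lceil h/j\rceil+2\}$.*

**Proof** Let *build* extend access strings by elements of $\Sigma^j$ instead of $\Sigma$, which gives a map $\tau_j:Acc\times\Sigma^j\to Acc$. The hypothesis has a state $(\alpha,v)$ with output $\mathcal L(\alpha v)$ for each $\alpha\in Acc$ and $|v|<j$. It starts at $(\lambda,\lambda)$ and appends each symbol to $v$. When $v$ reaches length $j$, it moves to $(\tau_j(\alpha,v),\lambda)$.

Take hybrids $z_0,\dots,z_{m'}$ only at the multiples of $j$, where $m'=\lfloor|u|/j\rfloor$. Again $z_0=u$ and $\mathcal L(z_{m'})=A(u)$. If $m'>\lceil h/j\rceil$, the hybrid of index $m'-\lceil h/j\rceil$ shares its last $h$ symbols with $u$. So the proof of Prop. 3.1 gives the stated factor. The proof of Prop. 3.2 gives $|Acc|\le n$ and at most $k^jn^2\le kn^3$ updates. □

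A union of sets is called *connected* if the intersection graph of those sets is connected.

**Proposition 3.4** *Let $\mathcal X$ be a finite family of subsets of $\Delta$ such that every $\mathcal S$-ball lies in a member of $\mathcal X$. Suppose every connected union of at most $r$ members lies in a $\mathcal T$-ball. Then $(\mathcal S,\mathcal T)$ is learnable with $r$ outputs.*

**Proof** Each subfamily $\mathcal Y$ of at most $r$ members defines an equivalence $\mathcal E_{\mathcal Y}$. Its classes are the maximal connected unions of members of $\mathcal Y$, together with the rest of $\Delta$. For each of these unions, fix the center of a $\mathcal T$-ball containing it.

Run Algorithm 1 with $\mathcal E_{\mathcal Y}$. In the PDFA submitted to $\mathbf{EQ}(\cdot,\mathcal T)$, replace each output by the center fixed for its class, if there is one. Discard the run if it receives a smooth counterexample. Interleave the finitely many runs step by step, and return the first PDFA accepted.

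Let $B$ $\mathcal S$-recognize $\mathcal L$ with at most $n$ states and $r$ outputs. For each output of $B$, choose a member of $\mathcal X$ containing the ball around it, and let $\mathcal Y$ consist of these members. Then $B(u)$ and $\mathcal L(u)$ always lie in a common member, so $B$ $\mathcal E_{\mathcal Y}$-recognizes $\mathcal L$. On a smooth string, $A(u)$ and $\mathcal L(u)$ are in the same class, so that string is not a counterexample. This run is therefore never discarded. By Prop. 2.1 and Prop. 3.2(3), it ends within $n$ tests. □

## 4. Lower bounds

An *obstruction* of *length* $p\geq1$ for $(\mathcal S,\mathcal T)$ is a chain
$$\rho_0\approx_{\mathcal S}c_1\approx_{\mathcal S}\rho_1\approx_{\mathcal S}\cdots\approx_{\mathcal S}c_p\approx_{\mathcal S}\rho_p$$
such that no $\mathcal T$-ball contains all of $\rho_0,\dots,\rho_p$. Its *order* is the number of distinct $c_i$. For example, if $t\le1/(4p)$ and $C<p$, then
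$$\rho_i=\nu(2it),\qquad c_i=\nu((2i-1)t)\tag{1}$$
is an obstruction of length and order $p$ for $(\mathcal V_t,\mathcal V_{Ct})$.

We show that any obstruction makes learning hard. A small random automaton can approximately count the blocks of its input that satisfy a difficult predicate. The chain absorbs the counting errors, so that queries almost never reveal the random choices. Throughout, symbols other than $0$ and $1$ are read as $0$.

### 4.1. Hiding an automaton behind a similarity

A *checker* of length $\beta$ and width $s$ is a deterministic layered automaton with $\beta$ layers of at most $s$ states. It reads a *block* $x\in\{0,1\}^\beta$, and its last transition produces a bit $G(x)$. A random checker *computes* $\varphi:\{0,1\}^\beta\to\{0,1\}$ *with error* $\mu$ if $\Pr[G(x)\ne\varphi(x)]\le\mu$ for every $x$.

Fix an obstruction of length $p$ and order $r$, such a random checker, and an integer $E\ge1$. Put $K\triangleq2pE$, and let $\theta(l)$ be the point of $[0,p]$ nearest to $(l-K)/(2E)$.

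We first define a model $\mathcal F_\varphi$ that depends on $\varphi$ but not on the checker. Cut $u$ into blocks $x_1,x_2,\dots$, ignoring an incomplete last block, and let
$$\ell(u)\triangleq\sum_j\big(1+\varphi(x_j)\big).$$
Set $\mathcal F_\varphi(u)\triangleq\rho_i$, where $i$ is the integer nearest to $\theta(\ell(u))$, with ties rounded down. In particular,
$$\mathcal F_\varphi(u)=\rho_i\quad\text{if $u$ has $K$ blocks, of which exactly $2Ei$ satisfy }\varphi.\tag{2}$$

Next we define a random PDFA $B$ with *levels* $0,\dots,2K$. Each level $l<2K$ is an independent copy of the checker, and level $2K$ is a single absorbing state. The automaton starts at level $0$. When the checker of level $l$ produces the bit $g$, it moves to the start of level $\min\{l+1+g,2K\}$. Every state of level $l$ has output $c_{\max\{1,\lceil\theta(l)\rceil\}}$.

Any $2K\beta$ symbols lead from every state to the absorbing one. Hence $B$ has type
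$$(4pE\beta s+1,\ r,\ 4pE\beta).\tag{3}$$

Call $u$ *good* if $B(u)\approx_{\mathcal S}\mathcal F_\varphi(u)$. The target is the model $\mathcal L_B$ that equals $\mathcal F_\varphi$ on good strings and equals $B$ elsewhere. For every outcome of the random choices, $B$ $\mathcal S$-recognizes $\mathcal L_B$.

**Proposition 4.1** *A string on which the checkers make fewer than $E$ errors is good. Every fixed string is good with probability at least $1-(11p\mu)^E$.*

**Proof** Let $g_j$ be the bit produced on block $x_j$, and put $g_j=\varphi(x_j)$ for blocks read after absorption. Let $\ell'=\sum_j(1+g_j)$. The level reached is $l=\min\{\ell',2K\}$, and $\theta(l)=\theta(\ell')$ because $\theta(2K)=p$.

With fewer than $E$ errors, $|\ell'-\ell(u)|<E$, so $|\theta(l)-\theta(\ell(u))|<1/2$. Let $i$ and $i'$ be the indices that define $\mathcal F_\varphi(u)=\rho_i$ and $B(u)=c_{i'}$. Then $|i-\theta(l)|<1$ and $\theta(l)\in[i'-1,i']$. Hence $i\in\{i'-1,i'\}$, and $u$ is good.

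The level increases with every block until absorption. So at most $2K$ blocks are checked, each by a copy that is independent of the run so far. Conditionally on that run, the copy errs with probability at most $\mu$. The probability of $E$ or more errors is therefore at most
$$\binom{2K}{E}\mu^E\le(4\mathrm e\,p\mu)^E\le(11p\mu)^E.\qquad\square$$

### 4.2. Learning with equivalence queries

**Theorem 4.1** *Let $(\mathcal S,\mathcal T)$ have an obstruction of length $p$ and order $r$, and let $b,d,E\ge1$ be integers. Consider a randomized learner that, as long as all counterexamples have length $4pEb$, makes at most $R$ queries and submits or outputs only PDFA with fewer than $2^b$ states. There are a teacher and a target, $\mathcal S$-recognized by a PDFA of type*
$$(8pEb\,2^d+1,\ r,\ 8pEb),$$
*on which the learner succeeds with probability at most $(R+1)(11p\,2^{-d})^E$.*

**Proof** Let $\beta=2b$, and for $y,y'\in\{0,1\}^b$ let $\varphi(yy')=1$ exactly when $y=y'$. The checker is given by a uniformly random $d\times b$ matrix $M$ over $\mathbb F_2$. It accumulates $My+My'$ and produces $1$ if the sum is zero. Its width is $2^d$ and its error is $2^{-d}$, so (3) gives the stated type.

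Let $H$ be a PDFA with fewer than $2^b$ states, and let $q_0$ be its initial state. For $j=1,\dots,K$, choose distinct $y_j,y_j'\in\{0,1\}^b$ that lead from $q_{j-1}$ to the same state. The blocks $y_jy_j$ and $y_j'y_j$ then lead from $q_{j-1}$ to a common state $q_j$.

For $0\le i\le p$, let $w_i$ have $j$-th block $y_jy_j$ for $j\le2Ei$, and $y_j'y_j$ for $2Ei<j\le K$. Every $w_i$ reaches $q_K$, whereas $\mathcal F_\varphi(w_i)=\rho_i$ by (2). Since the chain is an obstruction, some $w_i$ satisfies $H(w_i)\not\approx_{\mathcal T}\mathcal F_\varphi(w_i)$. Fix one and call it $\gamma(H)$. It has length $4pEb$ and does not depend on $B$.

The teacher for $\mathcal L_B$ returns $\gamma(H)$ whenever that string is defined and is a true counterexample. Otherwise it gives any correct answer.

Fix the learner's coins. Consider the *ideal run*, in which membership queries are answered by $\mathcal F_\varphi$ and equivalence queries by $\gamma(H)$. List the strings queried and the strings $\gamma(H)$, including the one for the final output. This list has at most $R+1$ entries and is independent of $B$. If all its entries are good, the run on $\mathcal L_B$ coincides with the ideal run, and its output is wrong.

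By Prop. 4.1, the probability of success over the coins and $B$ is at most $(R+1)(11p\,2^{-d})^E$. The same bound then holds for some fixed $B$. □

Take $d=\lceil\log(22p)\rceil$, so that the number of states is at most $352p^2Eb$. For $n\geq352p^2b$, succeeding with probability $1/2$ on $n$-state targets then requires
$$R+1\ \ge\ 2^{\lfloor n/(352p^2b)\rfloor-1}.\tag{4}$$
For a fixed obstruction and hypotheses of polynomial size, this is $2^{\Omega(n/\log n)}$ queries, regardless of computing power.

### 4.3. Which similarities can be learned

**Corollary 4.1 (Dichotomy)** *Let $\mathcal S$ and $\mathcal T$ each have finitely many distinct balls, and let $1\le r\le\infty$. Then $(\mathcal S,\mathcal T)$ is learnable with $r$ outputs if and only if it has no obstruction of order at most $r$.*

**Proof** While counterexamples have length at most $n$, a polynomial learner has $R=n^{O(1)}$ and $b=O(\log n)$. If there is an obstruction of order at most $r$, this contradicts (4).

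Suppose there is none. We apply Prop. 3.4 to the family of all $\mathcal S$-balls. Assume that some connected union $X$ of at most $r$ balls lies in no $\mathcal T$-ball. For each of the finitely many $\mathcal T$-balls, pick a point of $X$ outside it. By connectedness, these points all occur among the $\rho_i$ of one chain whose $c_i$ are fixed centers of the balls forming $X$. That chain is an obstruction of order at most $r$, a contradiction. □

In particular, $(\mathcal S,\mathcal S)$ is learnable with unrestricted outputs exactly when every connected component of $\mathcal S$ has an element similar to the whole component. For instance, call two distributions similar when their sets of two most likely symbols intersect, with ties broken in a fixed order. For $k\ge3$ this relation is connected and has no such element, so it is not learnable.

**Corollary 4.2 (Threshold)** *Fix an integer $r\geq1$ and $0<t\le1/(4r)$. Then $(\mathcal V_t,\mathcal V_{Ct})$ is learnable with $r$ outputs if $C>r$, and is not if $C<r$.*

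**Proof** For $C<r$, use (1) with $p=r$, and (4).

For $C>r$, let $t'=Ct/r>t$. Take a finite $(t'-t)$-net of $\Delta$, and let $\mathcal X$ consist of the $\mathcal V_{t'}$-balls around its points. Every $\mathcal V_t$-ball lies in one of them. Given a connected union of $i\le r$ members, take a spanning tree of their intersection graph, with the centers as vertices. Subdivide each edge by a point common to the two balls. The resulting tree has $2i-1$ vertices and edges of length at most $t'$. One of its vertices is within $i-1$ edges of all the others, so the union is within distance $it'\le Ct$ of that vertex. Prop. 3.4 applies. □

The next result lets all parameters grow with $n$.

**Corollary 4.3 (Optimal factor)** *Let $f\triangleq\min\{r,\ 1+h/\log n\}$. For type $(n,r,h)$, there is a polynomial learner for $(\mathcal V_t,\mathcal V_{Ct})$ with $C=O(f)$.*

*Conversely, for all $a\ge1$ and $\zeta\in(0,1/2)$ there is $\xi>0$ such that the following holds for large $n$. If $f\le n^{1/2-\zeta}$ and $t\le1/(4f)$, then no learner that takes time at most $n^a$ on counterexamples of length at most $n$ achieves $C<\xi f$.*

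**Proof** The upper bound is Prop. 3.3. For the lower bound, set
$$E=\lceil(a+1)/\zeta\rceil,\qquad b=\lceil a\log n\rceil+1\le(a+2)\log n,\qquad \xi=\frac1{32E(a+2)} .$$

If $\xi f\le1$, then $C<1$. The model of Example 1 is then $\mathcal V_{Ct}$-recognized by no PDFA, since such a PDFA would decide palindromes.

Otherwise let $p=\lceil\xi f\rceil$, so that $C<p\le2\xi f\le f\le r$. Apply Theorem 4.1 to the obstruction (1), with $R=n^a$ and the least $d$ such that $2^d\ge11pn^\zeta$. For large $n$:

- The number of states is at most $176p^2Ebn^\zeta+1\le176Ebn^{1-\zeta}+1\le n$, and so also $4pEb\le n$.
- Since $f>2$, the memory is at most $8pEb\le(f/2)\log n\le(f-1)\log n\le h$.
- The probability of success is at most $(n^a+1)n^{-\zeta E}<1/2$. □

### 4.4. Learning in the PAC setting

A PAC learner does not have to submit intermediate hypotheses, so Theorem 4.1 does not cover it. We prove computational hardness instead, for any representation of the output.

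A width-5 branching program is a sequence of instructions, each of which reads one input bit and updates a register with five values. The final value of the register determines the result.

**Assumption (PRF).** There are a polynomial $\Lambda=\Lambda(b)\geq2$ and, for each $b$, a distribution on functions $F:\{0,1\}^b\to\{0,1\}$ computed by width-5 programs of length $\Lambda$, such that polynomial-size oracle circuits have negligible advantage in distinguishing $F$ from a uniformly random function.

Every function in $\mathrm{NC}^1$ has width-5 programs of polynomial length (Barrington (1989)). Pseudorandom functions in $\mathrm{NC}^1$ exist if the decisional Diffie–Hellman problem, or factoring Blum integers, is hard for polynomial-size circuits (Naor and Reingold (2004)). Either hypothesis therefore implies (PRF).

**Theorem 4.2** *Assume (PRF) and fix $\zeta>0$. For each large $n$, let $(\mathcal S_n,\mathcal T_n)$ have an obstruction of length $p\le n^{1/2-\zeta}$ and order $r$. Suppose its elements have descriptions of polynomial size, and that $\mathcal T_n$ can be tested in polynomial time. Put $\varepsilon=\delta=1/(8p)$.*

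*Then no algorithm that uses membership queries and samples, and runs in time polynomial in $n$, has the following property. For every target $\mathcal S_n$-recognized by a PDFA of type $(n,r,\infty)$ and every $\mathcal D$ on $\Sigma^{\le n}$, it outputs with probability at least $1-\delta$ a hypothesis $H$, evaluable in polynomial time without queries, such that*
$$\Pr_{u\sim\mathcal D}[H(u)\approx_{\mathcal T_n}\mathcal L(u)]\ge1-\varepsilon.$$

**Proof** Let $n$ be a fixed power of $b$, large enough that $n^{2\zeta}\ge881b^2\Lambda$ for large $b$. Put $E=b$, $\beta=b\Lambda$ and $d=\lceil\log(22p)\rceil$. View a block as $y_1\cdots y_\Lambda$ with $y_j\in\{0,1\}^b$. For any function $F$, let $\varphi_F$ be $1$ exactly when all $y_j$ are equal and $F(y_1)=1$.

*The target.* Suppose $F$ has a program as in (PRF). The checker executes the $j$-th instruction on $y_j$. It also accumulates $\sum_jM_jy_j$, where $M_2,\dots,M_\Lambda$ are independent uniform $d\times b$ matrices over $\mathbb F_2$ and $M_1=\sum_{j\ge2}M_j$. It produces $1$ if the program accepts and the sum is zero.

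The sum equals $\sum_{j\ge2}M_j(y_j+y_1)$. It is zero when all $y_j$ are equal, and uniform otherwise. So the checker never errs on a block $y^\Lambda$, and its error is at most $2^{-d}$. Its width is $5\cdot2^d\le220p$. By (3), $B$ has at most $880p^2b^2\Lambda+1\le n$ states. By Prop. 4.1, each string is good with probability at least $1-2^{-b}$.

*The distribution.* Let $J=\lfloor\log p\rfloor$. Set $\omega_j=2^j$ for $0\le j<J$, and $\omega_J=p-2^J+1$. These weights sum to $p$, and their subset sums cover $\{0,\dots,p\}$. To sample from $\mathcal D$, draw independent uniform $v_0,\dots,v_J\in\{0,1\}^b$ and concatenate $2E\omega_j$ copies of the block $v_j^\Lambda$ for each $j$.

The resulting string $u$ has $K$ blocks and length at most $n$. It is always good, because no checker errs on it. By (2),
$$\mathcal F_{\varphi_F}(u)=\rho_i\qquad\text{with } i=\sum_j\omega_jF(v_j).$$

*The distinguisher.* Given an oracle $F$, run the supposed learner for its allotted time, with samples from $\mathcal D$ and with membership queries answered by $\mathcal F_{\varphi_F}$. This takes polynomially many oracle calls. Let $H$ be the output. Draw a fresh $u\sim\mathcal D$, evaluate $H(u)$ within its allotted time, and accept exactly when $H(u)\approx_{\mathcal T_n}\mathcal F_{\varphi_F}(u)$.

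Suppose $F$ is drawn as in (PRF). The simulated run does not depend on the matrices in $B$. So all its queries are good, and it coincides with the run on $\mathcal L_B$, except with probability $b^{O(1)}2^{-b}$. The distinguisher accepts with probability at least $1-1/(4p)-b^{O(1)}2^{-b}$.

Suppose $F$ is uniformly random. Except with probability $b^{O(1)}2^{-b}$, the fresh $v_j$ are distinct and were not queried during the run. The bits $F(v_j)$ are then uniform and independent of $H(u)$. Some $\rho_i$ is not $\mathcal T_n$-similar to $H(u)$, and its index occurs with probability at least $2^{-J-1}\ge1/(2p)$. The distinguisher accepts with probability at most $1-1/(2p)+b^{O(1)}2^{-b}$.

The advantage is at least $1/(4p)-b^{O(1)}2^{-b}$, which contradicts (PRF). □

The exact learners of Sec. 3 become PAC learners when equivalence queries are simulated by sampling (Angluin (1987)). Hence, under (PRF), Cor. 4.1 and Cor. 4.2 also describe polynomial-time PAC learning, provided the distributions and relations involved are represented efficiently.

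## 5. Related Work

The closest works are Mayr et al. (2023), whose theorem is generalized here, and Carrasco et al. (2024), from which the notions of similarity and recognizability are taken. Both prove termination for equivalences and regular targets. Weiss et al. (2019) ask for the same tolerance throughout learning. They do not give a polynomial bound in terms of the smallest PDFA within that tolerance, and Cor. 4.2 shows that for small tolerances no algorithm can have one.

Halamish and Kupferman (2012) study the approximation of explicitly given lattice automata. Laumen et al. (2026) learn minimal separating automata from "don't care" answers, another non-transitive problem, with an exponential bound on the number of queries. Liu and Moitra (2024) and Golowich et al. (2025) learn models of low rank and of approximately low logit rank, respectively. Their guarantees concern the distribution generated by the model, whereas ours hold on all strings or under any $\mathcal D$. For $\mathcal V_t$ alone, the standard device of a randomly shifted grid can be combined with quantization, but it gives a factor $O(kr)$ that grows with the alphabet.

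Algorithm 1 is assembled from known parts. The table and the sampling test come from Angluin (1987), and the hybrids from Rivest and Schapire (1993). Pairwise apart access strings, and progress measured by refuted pairs, come from Vaandrager et al. (2022). What is added is the error bound for smooth strings, which lets these parts work without a congruence.

The adversary of Theorem 4.1 is in the spirit of the approximate fingerprints of Angluin (1990). It uses the classical randomized equality test (see Kushilevitz and Nisan (1997)). Repeating the input so that an automaton can simulate a stronger device goes back to Pitt and Warmuth (1990), and underlies the hardness result of Kearns and Valiant (1994). That reduction fails in the presence of membership queries, since the learner can submit inconsistent copies. Angluin and Kharitonov (1995) neutralize queries with signatures, for classes able to verify them. Here they are neutralized by the similarity, which conceals the occasional acceptance of inconsistent copies.

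## 6. Conclusions

Neither transitivity nor regularity is needed to learn a small PDFA from a language model in polynomial time. It is enough that the model be similar to one. The price is a larger error, and we determined it exactly for a fixed number of outputs and up to constants for factors up to $n^{1/2-\zeta}$. For similarities with finitely many balls, obstructions decide polynomial learnability completely.

One gap remains. As a function of the number of states alone, the best factor for small variation tolerances lies between $\Omega(\sqrt n/\log n)$, by (1) and (4), and $4n-2$, by Theorem 3.1. We have not determined it. The guarantees also depend on closeness over all strings, and we have not evaluated the algorithm on trained networks.
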